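# Parametric linear programming with a random constraint matrix

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study $\nu_p(A)$, the largest number of bases of $A\in\mathbb R^{m\times n}$ that are strictly optimal somewhere in a $p$-dimensional affine family of right-hand sides and objectives. The family may be chosen after $A$ is known. For $A$ in general position we bound $\nu_p(A)$ using a higher-order version of the condition number $\bar\chi_A$. It follows that $\ln\nu_p(A)=O(((pm)^{1/3}+p)\ln^2 n)$ with high probability if $A$ has independent entries of bounded density and polynomially bounded norm. For standard Gaussian $A$ with $2m\le n\le m^{O(1)}$ and $p\le m$, this bound is sharp up to polylogarithmic factors, because $A$ is likely to contain any prescribed small matrix as an approximate minor. On these matrices the self-dual parametric simplex method takes $\exp(m^{1/3+o(1)})$ pivots for the worst right-hand side and objective, although the Vavasis–Ye algorithm is known to be polynomial for all of them.

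**Keywords:** Linear Programming, Parametric Programming, Condition Numbers, Probabilistic Analysis.

## 1 Introduction

Our subject is the linear programming problem and its dual,

$$\text{Primal: minimize } c^Tx\quad\text{subject to } Ax=b,\ x\ge0, \tag{1}$$

$$\text{Dual: maximize } b^Ty\quad\text{subject to } s=c-A^Ty\ge0, \tag{2}$$

where $A\in\mathbb R^{m\times n}$ has rank $m<n$.

Vavasis and Ye [21] solve these problems in a number of interior-point iterations polynomial in $n$ and $\ln\bar\chi_A$, where $\bar\chi_A$ depends on $A$ alone. Todd, Tunçel and Ye [20] proved that $E(\ln\bar\chi_A)=O(\min\{m\ln n,n\})$ when $A$ is standard Gaussian, that is, has independent $N(0,1)$ entries. (Strongly polynomial algorithms for all $A$ have since been announced; see [13].) The model of [20] is a demanding one. The matrix is drawn first, and the bound then holds for all $b$ and $c$, even those chosen with knowledge of $A$. We ask what parametric programming, and the simplex methods built on it, cost in this model.

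Call a basis *strictly optimal* for $(b,c)$ if its basic variables and nonbasic reduced costs are all positive. It is then the only optimal basis. For $p\ge1$, define

$$\nu_p(A)=\max_{\mathcal F}\ \#\{B:\ B\text{ is strictly optimal for some }(b,c)\in\mathcal F\},$$

where $\mathcal F$ ranges over the affine subspaces of $\mathbb R^m\times\mathbb R^n$ of dimension at most $p$. This measure controls the number of vertices of every $(p+1)$-dimensional projection of the feasible regions. Also, $\nu_1(A)$ bounds the number of pivots of Dantzig's self-dual parametric method [8] (see Section 3).

In the worst case $\nu_1(A)$ is exponential (Murty [15], Goldfarb [10]). Borgwardt [5] and Spielman and Teng [18] obtained polynomial bounds on the expected size of two-dimensional projections of random and randomly perturbed polyhedra; see [3, 7, 12] for improvements and [22] for related open problems. In those analyses the plane of projection is not chosen in response to the noise. Bounds polynomial in the conditioning of the worst basis, such as that of Dadush and Hähnle [6], do not help here. For Gaussian $A$ with $n$ proportional to $m$, that basis is exponentially ill-conditioned [17]. We know of no earlier subexponential bound on $\nu_1(A)$ for these matrices.

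Suppose the entries of $A$ are independent with densities bounded by one, and let $M\ge1$. We prove that, outside an event of probability at most $n^{-2m}$, $\|A\|\le M$ implies

$$\ln\nu_p(A)=O\big((pm)^{1/3}\ln^2n+p\ln n\,\ln(nM)\big). \tag{3}$$

This covers small random perturbations of arbitrary matrices, and $b$ and $c$ are neither perturbed nor bounded. Conversely, if $A$ is standard Gaussian, $n\ge2m$ and $p\le\sqrt m/\ln^2m$, then with probability tending to one

$$\ln\nu_p(A)=\Omega\big((pm)^{1/3}\big).$$

For larger $p\le m$, an elementary bound $\Omega(p)$ takes over. For $p=1$ the lower bound is attained by the self-dual method, even when its starting vectors are drawn at random after $b$ and $c$ are fixed. So the polynomial bound of [20] has no analogue for this method, but randomness in $A$ alone does remove its exponential behavior. Our upper bounds concern parametric pivoting only, and our lower bounds are proved only for the standard Gaussian distribution.

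## 2 What is $\bar\chi_A^{(t)}$?

Norms are Euclidean unless marked otherwise. We write $A_J$ for the submatrix with columns in $J$, and $\mathbb R^J$ for the space of vectors indexed by, or supported on, $J$. In this section and the next, $A$ is in *general position*: any $m$ of its columns are independent.

By [20, Theorem 1], $\bar\chi_A=\max_B\|A_B^{-1}A\|$. Now $A_B^{-1}Ax$ is the one vector supported on $B$ that differs from $x$ by an element of $\ker A$. Hence $1/\bar\chi_A$ is the least distance from $\ker A$ of a unit vector with at most $m$ nonzero entries. A single bad direction makes $\bar\chi_A$ large. We need a measure that is large only if there are $t$ bad directions at once, and that also covers the subproblems obtained by fixing variables.

A *minor* of $A$ is given by a partition $(C,V,D)$ of $\{1,\dots,n\}$ whose *rank* $r=m-|C|$ and *corank* $r^*=n-m-|D|$ are nonnegative. Thus $|V|=r+r^*$. One should think of $C$ as basic and $D$ as nonbasic. Let $U_C$ be an $m\times r$ matrix, chosen as a measurable function of $A_C$, whose columns are an orthonormal basis of the orthogonal complement of the range of $A_C$. The matrix of the minor is $H=U_C^TA_V$, and any $r$ of its columns are independent. Its kernel and row space are

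$$W=\{x_V: Ax=0,\ x_D=0\},\qquad W^\perp=\{s_V: s\in\operatorname{range}A^T,\ s_C=0\},$$

of codimensions $r$ and $r^*$ in $\mathbb R^V$.

Let $\mathcal L$ be $W$ or $W^\perp$, and let $\rho$ be its codimension. A $t$-dimensional subspace $Y$ of $\mathbb R^V$ is *thin* for $\mathcal L$ if it lies

- (a) in a coordinate subspace of dimension $\rho$, or
- (b) in the span of $2t$ vectors, each with at most $\rho/8$ nonzero entries.

Put $d(Y,\mathcal L)=\max\{\operatorname{dist}(y,\mathcal L):y\in Y,\ \|y\|=1\}$ and

$$\bar\chi_A^{(t)}=\sup\ 1/d(Y,\mathcal L).$$

The supremum is over all minors with $r,r^*\ge8t$, both choices of $\mathcal L$, and all thin $Y$. If there is no such minor, we set $\bar\chi_A^{(t)}=1$. We assume $\bar\chi_A^{(t)}<\infty$ until the end of Section 3 and write $K=n^2\bar\chi_A^{(t)}$.

We begin with a simple fact about volumes.

**Lemma 1** *Let $z_1,\dots,z_k$ span a parallelepiped of largest volume among all $k$-tuples from a finite set $\mathcal Z$ of vectors, and let this volume be positive. If $\|\sum\alpha_iz_i\|\le\epsilon$ for a unit vector $\alpha$, then all of $\mathcal Z$ lies within $\sqrt k\,\epsilon$ of the span of some $k-1$ of the $z_i$.*

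Proof. Some $|\alpha_l|$ is at least $1/\sqrt k$, so $z_l$ lies within $\sqrt k\,\epsilon$ of the span of the others. Replacing $z_l$ by a more distant vector would increase the volume. ∎

The next lemma is Warren's theorem [23], in the form that allows zero signs (see [1]).

**Lemma 2** *A list of $N\ge1$ real polynomials of degree at most $k\ge1$ in $d$ variables takes at most $(22kN)^d$ sign vectors in $\{-,0,+\}^N$.*

The measure $\bar\chi_A^{(t)}$ enters our count only through the following lemma. Its first step is a robust analogue of a fact used in list decoding [11]: the codewords near a received word lie in a subspace of low dimension.

**Lemma 3** *Let $\mathcal L$, of codimension $\rho$, be $W$ or $W^\perp$ for a minor with $r,r^*\ge8t$. Let $\mathcal X$ be a finite family of vectors in a subspace that contains $\mathcal L$ and has dimension at most $\dim\mathcal L+t$. Put $J(x)=\{l:|x_l|>1\}$. Suppose that $|J(x)|\le\rho/8$ for all $x\in\mathcal X$, or that $|\bigcup_{x\in\mathcal X}J(x)|\le\rho$. Then $\mathcal X$ can be partitioned into at most $(22n)^{2t}$ classes such that, for $x,x'$ in the same class,*

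$$x_l=0\ \Longrightarrow\ x'_l\le2K.$$

Proof. We first find a subspace $Z$ of dimension less than $2t$ that is within distance $K$ of every $x\in\mathcal X$. Obtain $z(x)$ from $x$ by zeroing the entries outside $J(x)$, so that $\|x-z(x)\|\le\sqrt n$. If the vectors $z(x)$ span fewer than $2t$ dimensions, let $Z$ be their span.

Otherwise choose $z_i=z(x^i)$, $i=1,\dots,2t$, of largest volume. The $\alpha\in\mathbb R^{2t}$ with $\sum\alpha_ix^i\in\mathcal L$ form a subspace of dimension at least $t$. As $\alpha$ runs over a $t$-dimensional subspace of it, $\sum\alpha_iz_i$ runs over a thin subspace. So some unit vector $\alpha$ satisfies

$$\Big\|\sum\alpha_iz_i\Big\|\le\bar\chi_A^{(t)}\Big\|\sum\alpha_i(z_i-x^i)\Big\|\le\bar\chi_A^{(t)}\sqrt{2tn}.$$

Lemma 1 gives a subspace $Z$ of dimension $2t-1$ within $(2t+1)\sqrt n\,\bar\chi_A^{(t)}\le K$ of every $x\in\mathcal X$.

Let $\tilde x$ be the projection of $x$ on $Z$, and classify $x$ by the signs of $\tilde x_l-K$, $l\in V$. Lemma 2 bounds the number of classes. Within a class, $x_l=0$ gives $\tilde x_l\le K$, hence $\tilde x'_l\le K$, hence $x'_l\le2K$. ∎

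## 3 Counting Optimal Bases

Fix a family $\mathcal F$ of dimension at most $p$. Put $q=p+1$ and let $t\ge q$. Let $B_i$, $i\in I$, be the bases that are strictly optimal somewhere in $\mathcal F$. For each, choose such a point of $\mathcal F$, with optimal solution $x^i$ and dual slack $s^i$. The support of $x^i$ is $B_i$, and that of $s^i$ is its complement.

Let $\Pi$ be the orthogonal projector onto $\ker A$. The right-hand sides in $\mathcal F$ span at most $q$ dimensions, and so do the objectives. Hence the vectors $x^i-\Pi x^i$ span at most $q$ dimensions, and so do the vectors $\Pi s^j$. Since

$$(x^i)^Ts^j=(\Pi x^i)^T\Pi s^j+(x^i-\Pi x^i)^T(s^j-\Pi s^j),$$

the matrix $((x^i)^Ts^j)_{i,j\in I}$ has rank at most $2q$. Its diagonal is zero.

Say that a minor *carries* $I'\subseteq I$ if $C\subseteq B_i$ and $D\cap B_i=\emptyset$ for all $i\in I'$. Then $x^i_D=0$ and $s^i_C=0$, so $(x^i)^Ts^j=(x_V^i)^Ts_V^j$ for $i,j\in I'$. The vectors $x^i_V$ have exactly $r$ positive entries, and they lie in a subspace that contains $W$ and has dimension at most $\dim W+q$. The same holds for the $s^i_V$, with $r^*$ and $W^\perp$.

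As in Tardos's method [19], we make progress by fixing variables that are large. Here a constant fraction of them is fixed at once.

**Lemma 4** *If $I'$ is carried by a minor with $r,r^*\ge8t$, then it can be partitioned into at most*

$$\Gamma=(22n)^{6t}(145nK^4)^{2q}$$

*parts, each carried by a minor whose rank times corank is at most $\frac78rr^*$.*

Proof. We restrict all vectors to $V$. Rescale each $x^i$ so that its $\lceil r/8\rceil$th largest entry is one, and each $s^i$ so that its $\lceil r^*/8\rceil$th largest entry is one. This affects neither the subspaces nor the rank bound above. Put $S_{ij}=(x^i)^Ts^j$. We refine the partition three times.

First apply the first case of Lemma 3 to the $x^i$ and to the $s^i$. This gives at most $(22n)^{4t}$ classes. Let $i,j$ be in one class, and suppose $x^i_ls^j_l\ne0$. Then $x^j_l=0$ and $s^i_l=0$, so $x^i_l$ and $s^j_l$ are at most $2K$. Therefore

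$$0\le S_{ij}\le4nK^2.$$

Next let $\eta=1/(3K)$, and restrict $S$ to the rows and columns of one class. Its rows lie in the $\ell_\infty$-ball of radius $4nK^2$ in a space of dimension at most $2q$. By comparing volumes, a maximal $\eta^2/2$-separated set of rows has at most $(1+16nK^2/\eta^2)^{2q}\le(145nK^4)^{2q}$ members. So the class splits into at most that many parts, in each of which any two rows are within $\eta^2$ of each other. For $i,j$ in the same part,

$$S_{ij}=S_{ij}-S_{jj}\le\eta^2. \tag{4}$$

Finally, fix one such part. Let $P$ be the set of $l$ with $x^i_l>\eta$ for some $i$ in the part, and let $Q$ be the set of $l$ with $s^j_l>\eta$ for some $j$ in the part. By (4) these sets are disjoint. Hence $|P|\le r$ or $|Q|\le r^*$.

Suppose $|P|\le r$. The second case of Lemma 3, applied to the vectors $x^i/\eta$, splits the part into at most $(22n)^{2t}$ pieces. Within a piece, $x^i_l=0$ implies $x^j_l\le2K\eta<1$. Fix $j$ in the piece. At least $r/8$ indices $l$ have $x_l^j\ge1$, and all of them lie in $B_i$ for every $i$ in the piece. Moving them from $V$ to $C$ gives a minor that carries the piece, has rank at most $\frac78r$, and has corank $r^*$.

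If $|Q|\le r^*$, the same argument for the $s^j/\eta$ moves at least $r^*/8$ indices from $V$ to $D$. ∎

Repeating this step gives our deterministic bound.

**Theorem 1** *If $A$ is in general position and $t\ge p+1$, then*

$$\ln\nu_p(A)=O\big(t\ln^2n+p\ln n\,\ln\bar\chi_A^{(t)}\big).$$

Proof. The minor with $C=D=\emptyset$ carries $I$. Apply Lemma 4 to every part until its minor has $\min\{r,r^*\}<8t$. Initially $rr^*\le n^2/4$, so the depth of the recursion is at most $\ln(n^2)/\ln(8/7)\le15\ln n$. A final part has at most $\binom{r+r^*}{r}\le n^{8t}$ members. Thus $|I|\le n^{8t}\Gamma^{15\ln n}$. ∎

We now record what $\nu_p(A)$ measures. For the self-dual method, let $B^0=\{1,\dots,m\}$. A *start* is a pair $(x^0,s^0)\in[1,2]^m\times[1,2]^{n-m}$, and it defines $b^0=A_{B^0}x^0$ and $c^0=(0,s^0)$. The basis $B^0$ is strictly optimal for $(b+\mu b^0,c+\mu c^0)$ when $\mu$ is large. The method follows the optimal basis as $\mu$ decreases, until $\mu=0$ or the problem ceases to have an optimal solution.

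**Proposition 1** *For every $b$ and $c$:*

*(i) the self-dual method makes fewer than $\nu_1(A)$ pivots from almost every start;*

*(ii) every image of the feasible region of (1) or (2) under a linear map to $\mathbb R^{p+1}$ has at most $2\nu_p(A)$ vertices.*

Proof. For a fixed basis, the basic variables and nonbasic reduced costs form a vector $\alpha+\mu\beta$, where $\beta$ is an invertible linear function of the start. So for almost every start, no component vanishes identically and no two vanish at the same $\mu>0$. Each basis visited is then strictly optimal on an interval of values of $\mu$. This proves (i).

For (ii), let the map be $x\mapsto(c_0^Tx,\dots,c_p^Tx)$. Each vertex of the image is the image of the optimal set for some objective $\pm c_0+\sum_{i\ge1}\lambda_ic_i$. Perturb these finitely many problems by $\mu(b^0,c^0)$, with a generic start and one small $\mu>0$. Each then has a strictly optimal basis that is also optimal for $\mu=0$, so different vertices give different bases. The perturbed problems lie in two families of dimension at most $p$. The argument for (2) is the same. ∎

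## 4 Analysis of Random $A$

In this section the entries of $A$ are independent and have densities bounded by one. Then $A$ is in general position with probability one. We use the theorem of Rudelson and Vershynin [16], with the constant of Livshyts, Paouris and Pivovarov [14]: if a vector has independent entries with densities bounded by one, its orthogonal projection on a $d$-dimensional subspace has density at most $2^{d/2}$. That projection therefore has norm at most $\epsilon$ with probability at most $(3\epsilon)^d$. Singular values $\sigma_1\ge\sigma_2\ge\cdots$ are listed in decreasing order.

**Lemma 5** *Let $O$ be a fixed $n\times a$ matrix with orthonormal columns, and let $0\le k<\min\{m,a\}$. Then*

$$\Pr(\sigma_{k+1}(AO)\le\epsilon)\le(3n^2\epsilon)^{(m-k)(a-k)}.$$

Proof. If $\sigma_{k+1}(AO)\le\epsilon$, apply Lemma 1 to $k+1$ rows of $AO$ of largest volume. All rows then lie within $\sqrt n\,\epsilon$ of the span of some $k$ rows. There are at most $n^{m-k}$ choices of these rows. Given them, the other $m-k$ rows are independent, and each is that close to the span with probability at most $(3\sqrt n\,\epsilon)^{a-k}$. ∎

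We also need a net for the thin subspaces of type (b). Their spanning vectors may be nearly dependent, so we discretize the projectors instead.

**Lemma 6** *Let $|V|\le n$, $n\ge16t$, $8t\le\rho\le|V|$ and $0<\delta\le1$. There is a set of at most $(n^4/\sqrt\delta)^{t\rho}$ subspaces of $\mathbb R^V$ of type (b) such that every subspace of type (b) has its orthogonal projector within $\delta$ of the projector of one of them.*

Proof. There are at most $n^{t\rho/4}$ ways to choose $2t$ supports of size $\lfloor\rho/8\rfloor$. Fix one. A subspace of type (b) with these supports is the range of $X=ZT$, where $Z$ has $2t$ columns with the given supports and $T$ is $2t\times t$. This involves at most $t\rho/4+2t^2\le t\rho/2$ real parameters.

The projector is $X\operatorname{adj}(X^TX)X^T/\det(X^TX)$. The denominator is positive, and numerator and denominator have degree at most $4t\le n$ in the parameters. Compare each entry with each multiple of $\delta/n$ in $[-1,1]$. These comparisons are the signs of at most $3n^3/\delta$ polynomials, so by Lemma 2 they have at most $(66n^4/\delta)^{t\rho/2}$ outcomes. Two projectors with the same outcome differ by at most $\delta/n$ in each entry, and so by at most $\delta$ in norm. Take one subspace for each choice of supports and each outcome. Since $n\ge16$, the stated count follows. ∎

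The next theorem shows that the factor $m\ln n$ in the bound of [20] shrinks by $t^2$.

**Theorem 2** *Let the entries of $A$ be independent with densities bounded by one, and let $t,M\ge1$. Outside an event of probability at most $n^{-2m}$, $\|A\|\le M$ implies*

$$\ln\bar\chi_A^{(t)}\le\frac{8m\ln n}{t^2}+O(\ln(nM)).$$

Proof. We may assume $n\ge16t$, since otherwise $\bar\chi_A^{(t)}=1$. Define $\theta$ and $\delta$ by

$$\theta=\tfrac12n^{-4m/t^2}=12n^7M\sqrt\delta.$$

Then $\ln(1/\delta)$ has the stated form. Suppose that $\|A\|\le M$ and $d(Y,\mathcal L)\le\delta$ for some thin $Y$ in a minor with $r,r^*\ge8t$. If $\mathcal L=W$ we may take $D=\emptyset$, because moving $D$ into $V$ enlarges $W$ and keeps its codimension. If $Y$ is of type (b), replace it by a nearby member of the net of Lemma 6. In all cases $d(Y,\mathcal L)\le2\delta$.

Let $\mathcal L=W$. Then $\|Hy\|\le2M\delta\|y\|$ for $y\in Y$. Extend $y$ by the vector $x_C$ that minimizes $\|A_Cx_C+A_Vy\|$; the minimum is $\|Hy\|$. This gives a $t$-dimensional space of vectors

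$$x\in\mathbb R^C\oplus Y\quad\text{with}\quad\|Ax\|\le2M\delta\|x\|. \tag{5}$$

Let $\mathcal L=W^\perp$. The projection $\tilde y$ of $y\in Y$ on $W^\perp$ satisfies $\|y-\tilde y\|\le2\delta\|y\|\le4\delta\|\tilde y\|$. Writing $\tilde y=A_V^Tz$ with $A_C^Tz=0$, we get a $t$-dimensional space of vectors

$$z\in\mathbb R^m\quad\text{with}\quad A_C^Tz=0,\quad\operatorname{dist}(A_V^Tz,Y)\le4M\delta\|z\|. \tag{6}$$

By (5) or (6), $\sigma_{k+1}(AO)\le4M\delta$, where the $a$ columns of $O$ are an orthonormal basis of one of the following subspaces.

1. For type (a), the subspace is $\mathbb R^{C\cup P}$. If $\mathcal L=W$, then $P$ is the set of $r$ coordinates supporting $Y$. If $\mathcal L=W^\perp$, it is the complement in $V$ of the $r^*$ coordinates supporting $Y$. Here $a=m$ and $k=m-t$.
2. For type (b) and $\mathcal L=W$, it is $\mathbb R^C\oplus Y$. Here $a=m-r+t$ and $k=m-r$.
3. For type (b) and $\mathcal L=W^\perp$, it is $\mathbb R^C\oplus(Y^\perp\cap\mathbb R^V)$. Here $a=m+r^*-t$ and $k=m-t$.

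These subspaces come from a finite list that does not depend on $A$. The exponent in Lemma 5 is $t^2$ in case 1, and $t\rho$ in cases 2 and 3, where $\rho=r$ and $\rho=r^*$ respectively.

Case 1 has at most $n^m$ subspaces. For given $\rho$, each of cases 2 and 3 involves at most $n^{2m+\rho}$ minors. Indeed, in case 2 only $C$ must be chosen. In case 3 we choose a set of $m$ indices, then $C$ within it, and then $\rho$ further indices. By Lemmas 5 and 6, the total probability is at most

$$n^m\theta^{t^2}+2n^{2m}\sum_{\rho\ge8t}\theta^{t\rho}\le2n^{2m}\theta^{t^2}\le n^{-2m}.\qquad∎$$

Combining the two theorems, we obtain the upper bound.

**Theorem 3** *Let the entries of $A$ be independent with densities bounded by one, and let $p,M\ge1$. Outside an event of probability at most $n^{-2m}$, $\|A\|\le M$ implies (3).*

Proof. Take $t=p+1+\lceil(pm)^{1/3}\rceil$ in Theorems 1 and 2, and note that $pm/t^2\le(pm)^{1/3}$. ∎

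**Corollary 1** *Let $A=\bar A+\sigma G$, where $\bar A$ is fixed, $\|\bar A\|\le1$, $0<\sigma\le1$ and $G$ is standard Gaussian. Then, with probability at least $1-2n^{-2m}$,*

$$\ln\nu_p(A)=O\big((pm)^{1/3}\ln^2n+p\ln n\,\ln(n/\sigma)\big).$$

*The same bound holds for $\ln E(\nu_p(A))$.*

Proof. Apply Theorem 3 to $A/\sigma$ with $M=1/\sigma+4n$. The standard estimate $\Pr(\|G\|>2\sqrt n+a)\le e^{-a^2/2}$ gives $\Pr(\|G\|>4n)\le n^{-2m}$. For the expectation, use $\nu_p(A)\le n^m$ on the exceptional event. ∎

## 5 A Matching Lower Bound

From now on $A$ is standard Gaussian and $n\ge2m$. We first show that $A$ is likely to have any prescribed small matrix as an approximate minor.

**Theorem 4** *There is an absolute constant $\gamma>0$ with the following property. Let $A$ be standard Gaussian with $n\ge2m$. Let $T$ be a fixed $k\times\ell$ matrix, $1\le k\le\ell$, whose columns have norm at most $1/2$. Suppose $0<\epsilon\le1/(2\ell)$ and $\ell^2\ln(1/\epsilon)\le\gamma m$. Then, with probability $1-O(\ell^2/m)$, some minor of $A$ has a $k\times\ell$ matrix $H$ that is within $\epsilon$ of $T$ in every entry.*

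Proof. We use the second moment method. Taking $\gamma$ small makes $m$ large and $\ell^2/m$ small.

Put $h=\lfloor m/2\rfloor$. Call the first $m-k+h$ columns the *pool*, and arrange $2h$ of them in $h$ pairs. By the Gilbert–Varshamov bound, there are at least $e^{h/8}$ binary words of length $h$ at pairwise distance at least $h/4$. Each word selects one column from each pair. With the unpaired columns of the pool, these form a set $C$ of size $m-k$. Let $\mathcal C$ be the family of these sets. Outside the pool, fix $\ell$ consecutive groups of $n_0=\lfloor m/(2\ell)\rfloor$ columns.

Let $Q_j\subset\mathbb R^k$ be the cube of side $2\epsilon$ centered at the $j$th column of $T$. It lies in the unit ball, so its standard Gaussian measure $\phi_j$ satisfies

$$\phi_j\ge e^{-1/2}(2\pi)^{-k/2}(2\epsilon)^k\ge(\epsilon/3)^k. \tag{7}$$

Let $N_{C,j}$ count the columns $a$ in group $j$ with $U_C^Ta\in Q_j$, and put $X_C=\prod_jN_{C,j}$. It suffices to show that some $X_C$ is positive. Given the pool, the groups are independent and each $U_C^Ta$ is standard Gaussian. So $E(X_C)=\bar X:=\prod_j(n_0\phi_j)$. Since $N_{C,j}\le n_0$, (7) gives

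$$E(X_C^2)\le\bar X^2(3/\epsilon)^{k\ell}.$$

Now let $C\ne C'$, and let $\Delta\le1$ be the Gram determinant of the $2k$ columns of $U_C$ and $U_{C'}$. Given the pool, $(U_C^Ta,U_{C'}^Ta)$ has density at most $(2\pi)^{-k}\Delta^{-1/2}$. By (7), both components lie in $Q_j$ with probability at most $e\phi_j^2/\Delta$. Distinct columns are independent, so

$$E(X_CX_{C'})\le\bar X^2\,E\Big(\Big(1+\frac{e}{n_0\Delta}\Big)^{\ell}\Big). \tag{8}$$

Put $d=|C\setminus C'|\ge h/4$. Given $A_{C\cap C'}$, the ranges of $U_C$ and $U_{C'}$ are independent, uniformly distributed $k$-dimensional subspaces of a space of dimension $k+d$. Hence $\Delta$ has Wilks's distribution [2, Section 8.4]: it is distributed as a product of independent beta variables with parameters $((d-i+1)/2,\,k/2)$, $i=1,\dots,k$. For small $\gamma$ we have $d-3\ell\ge k^2$. So for integers $0\le a\le\ell$,

$$E(\Delta^{-a})=\prod_{i=1}^k\prod_{j=1}^a\Big(1+\frac{k}{d-i+1-2j}\Big)\le\exp\Big(\frac{ak^2}{d-3\ell}\Big)\le e^a.$$

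By the binomial theorem, the expectation on the right of (8) is at most $(1+e^2/n_0)^\ell=1+O(\ell^2/m)$. Chebyshev's inequality now gives

$$\Pr\Big(\sum_{C\in\mathcal C}X_C=0\Big)\le(3/\epsilon)^{k\ell}e^{-h/8}+O(\ell^2/m).$$

Since $k\ell\ln(3/\epsilon)\le3\gamma m$, the first term is exponentially small in $m$ for small $\gamma$. ∎

A suitable right-hand side and objective confine the problem to a minor. We write $\mathbf 1$ for a vector of ones.

**Lemma 7** *Let $B\subseteq V$ be strictly optimal for the problem with matrix $H$, right-hand side $U_C^Tb$ and objective $c'$. Put $c_C=0$, $c_V=c'$ and $c_D=\Lambda\mathbf 1$. For all large $\Lambda$, the basis $C\cup B$ of $A$ is strictly optimal for $(b+\Lambda A_C\mathbf 1,\,c)$. One $\Lambda$ serves for all $(b,c')$ in a bounded set.*

Proof. Let $x_B$ and $y'$ be the basic solutions for $H$. Then $b-A_Bx_B=A_Cv$, with $v$ linear in $b$. For $A$, the basic solutions are $x_B$, $x_C=v+\Lambda\mathbf 1$ and $y=U_Cy'$. The reduced costs are $s_C=0$, $s_V=c'-H^Ty'$ and $s_D=\Lambda\mathbf 1-A_D^Ty$. ∎

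Our target is a variant of the Klee–Minty-type examples in [9, 10, 15]. (A noise-tolerant example of another kind appears in [12].) It is the program

$$\begin{array}{rl}\text{minimize}&\sum_{j=1}^g2^{-j}(u_j+v_j)\\ \text{subject to}&u_1-v_1=\lambda,\\ &u_j-v_j-u_{j-1}-v_{j-1}=-2^{-j},\quad j=2,\dots,g,\\ &u,v\ge0.\end{array}$$

Let $\Xi$ be the set of the $2^g$ odd multiples of $2^{-g-1}$ in $(-\frac12,\frac12)$. Take the direct sum of $p$ copies of this program, each with its own parameter. Write $T$, $b'(\lambda)$ and $c'$ for its data, where now $\lambda\in\mathbb R^p$. The matrix $T$ is $k\times2k$ with $k=pg$. Put $\tau=2^{-g}/(16k^2)$.

**Lemma 8** *There are distinct bases $B(\lambda)$, $\lambda\in\Xi^p$, such that $B(\lambda)$ is strictly optimal for the objective $c'$, any matrix within $\tau$ of $T$, and any right-hand side within $\tau$ of $b'(\lambda)$.*

Proof. Consider one unperturbed copy. Put $w_1=\lambda$ and $w_j=|w_{j-1}|-2^{-j}$. By induction, $w_j$ is an odd multiple of $2^{-g-1}$ and $|w_j|<2^{-j}$. Make $u_j$ basic if $w_j>0$, and $v_j$ otherwise. The basic variables are then $|w_j|\ge2^{-g-1}$. Since $|w_g|=2^{-g-1}$, the signs determine $w_g,\dots,w_1$ in turn. So different parameters give different bases.

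The dual solution satisfies $\operatorname{sign}(w_j)\,y_j=2^{-j}+y_{j+1}$, with $y_{g+1}=0$. Hence $|y_j|\le2^{1-j}-2^{-g}$, and the nonbasic reduced costs are $2(2^{-j}+y_{j+1})\ge2^{1-g}$.

In the direct sum, the basic solutions have norm at most $\sqrt k$. The basis matrix is bidiagonal, and its inverse has entries $0,\pm1$. So the inverse has norm at most $k$ before the perturbation and at most $2k$ after it. The primal solution therefore moves by at most $2k\tau(1+\sqrt k)\le4k^2\tau<2^{-g-1}$, and the dual solution by at most $2k^2\tau$. The perturbed columns have norm at most $3$, so each reduced cost moves by at most $7k^2\tau<2^{1-g}$. ∎

We can now prove the lower bound. To handle random starts we distort the target so that almost all starting directions look alike. Black [4] uses a similar distortion in the worst-case setting.

**Theorem 5** *Let $A$ be standard Gaussian with $n\ge2m$. Each of the following holds with probability tending to one as $m\to\infty$.*

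*(i) For given $p$ with $1\le p\le\sqrt m/\ln^2m$, we have $\ln\nu_p(A)=\Omega((pm)^{1/3})$.*

*(ii) There are $b$ and $c$ for which (1) has a unique optimal solution and the self-dual method makes $\exp(\Omega(m^{1/3}))$ pivots from all but a vanishing fraction of the starts.*

Proof. Take $g=\lfloor\gamma_0(m/p^2)^{1/3}\rfloor$ for a small constant $\gamma_0$. For large $m$ we have $g\ge\ln m\ge\ln k$. Put

$$R=\operatorname{diag}(2^{-g}\tau,1,\dots,1),\qquad\epsilon=2^{-g}\tau^2/(6k).$$

Then $\ln(1/\epsilon)=O(g)$, so $(2k)^2\ln(1/\epsilon)=O(p^2g^3)$, which is at most $\gamma m$ if $\gamma_0$ is small. Apply Theorem 4 to the target $RT/4$. With probability $1-O(1/g)$, some minor satisfies $\|4R^{-1}H-T\|\le\tau$.

Strict optimality is unaffected by row operations and by positive scaling of the right-hand side. So by Lemma 8, $B(\lambda)$ is strictly optimal for the data $(H,U_C^Tb,c')$ whenever

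$$\|R^{-1}U_C^Tb-b'(\lambda)\|\le\tau. \tag{9}$$

The choice $b=U_CRb'(\lambda)$ satisfies (9) and is affine in $\lambda$. Lemma 7 gives $\nu_p(A)\ge2^{pg}$, which proves (i).

For (ii), take $p=1$, $\lambda^0=2^{-g-1}$ and $\bar b=U_CRb'(\lambda^0)$. Let $f$ be the first column of $U_C$. Call a start *good* if $|f^Tb^0|\ge2^{-g}\|b^0\|$. For a good start and $\lambda\in\Xi$, put

$$\mu=\frac{(\lambda-\lambda^0)\,2^{-g}\tau}{f^Tb^0}.$$

Then $\|\mu b^0\|\le\tau$, and the first entry of $R^{-1}U_C^T(\bar b+\mu b^0)$ is $\lambda$. So $\bar b+\mu b^0$ satisfies (9). At least $2^{g-1}-1$ values of $\lambda$ give $\mu>0$.

The vectors $\mu b^0$ and $\mu c^0$ are bounded uniformly over the good starts. Choose $\Lambda$ and $c$ by Lemma 7, and put $b=\bar b+\Lambda A_C\mathbf 1$. Then multiply $c$ by a constant so large that adding $\mu c^0$ leaves the nonbasic reduced costs of these bases positive. For every good start, each $C\cup B(\lambda)$ is now strictly optimal for the corresponding $(b+\mu b^0,c+\mu c^0)$. In particular, $C\cup B(\lambda^0)$ is strictly optimal for $(b,c)$. So the method runs down to $\mu=0$ and visits at least $2^{g-1}-1$ bases.

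It remains to count the good starts. For a uniform start, $f^Tb^0=(A_{B^0}^Tf)^Tx^0$ has density at most $\sqrt m/\sigma_m(A_{B^0})$, while $\|b^0\|\le2\sqrt m\,\|A_{B^0}\|$. With probability tending to one, $\|A_{B^0}\|\le m$ and, by the argument of Lemma 5 applied to $A_{B^0}$ alone, $\sigma_m(A_{B^0})\ge m^{-3}$. The fraction of starts that are not good is then at most $4m^52^{-g}$. ∎

Together with Corollary 1, this determines $\ln\nu_p(A)$ up to logarithmic factors for every $p\le m$.

**Corollary 2** *Let $A$ be standard Gaussian, with $2m\le n\le m^{O(1)}$ and $1\le p\le m$. Put $F=(pm)^{1/3}+p$. With probability tending to one,*

$$\Omega(F/\ln^2m)\le\ln\nu_p(A)\le O(F\ln^2m).$$

*Also with probability tending to one, the expected number of pivots of the self-dual method from a uniform start, maximized over $b$ and $c$, is $\exp(m^{1/3+o(1)})$.*

Proof. By Corollary 1, Proposition 1 and Theorem 5, only the lower bound for $p>\sqrt m/\ln^2m$ remains. There $F=O(p\ln^2m)$. Take any minor with $r=r^*=\lfloor p/2\rfloor$. Each of its $\binom{2r}{r}\ge2^r$ bases is strictly optimal for some right-hand side in $\mathbb R^r$ and some objective in $\ker H$. These pairs form a space of dimension at most $p$, so Lemma 7 gives $\nu_p(A)\ge2^r$. ∎

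Theorem 4 also carries other worst-case examples into the model of [20].

**Corollary 3** *Fix a linear program of the form (1) with integer data of encoding length $L$ and a nonempty bounded feasible region. Suppose that at every feasible basis, the basic variables and nonbasic reduced costs are all nonzero. Let $A$ be standard Gaussian with $n\ge2m$ and $L\le\gamma_1m^{1/3}$, where $\gamma_1>0$ is a small absolute constant. Then, with probability $1-O(m^{-1/3})$, there are $b$ and $c$ such that the graph of the given program, oriented by its objective, is the oriented graph of a face of $\{x\ge0:Ax=b\}$, and no improving edge leaves that face.*

Proof. By Cramer's rule, there is a tolerance $2^{-O(L)}$ such that changing the given matrix by less than this preserves the signs of the basic variables and reduced costs at all its feasible bases. Scale the matrix by $2^{-L-1}$ and apply Theorem 4, with $\ell\le L$ and $\ln(1/\epsilon)=O(L)$. Define $b$ and $c$ as in Lemma 7.

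The formulas in the proof of that lemma show that, for large $\Lambda$, each feasible basis $B$ gives a nondegenerate feasible basis $C\cup B$. Its reduced costs have the original signs on $V$ and are positive on $D$. For each entering index in $V$, the original neighbor of $B$ is again feasible, so it is the result of the pivot. These bases are therefore closed under pivots within the face $x_D=0$. The graph of that face is connected, so they are all of its vertices. ∎

Thus a polynomial bound on shortest improving paths to the optimum, valid for most Gaussian $m\times2m$ matrices and all $b$ and $c$, would give a bound polynomial in $L$ for every such integer instance.
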